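# The Implicit Weights of Harmonic-Mean PCA: Partition Averaging and M-Estimation of Scatter

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic-mean PCA (HM-PCA) splits $n$ observations at random into $m$ blocks and takes the harmonic mean of the ridge-regularized block covariance matrices. It was proposed as a way to obtain robustness without down-weighting. We ask what it computes once the partition is averaged out. For uncentered block covariances, the answer is the ridge plus a weighted covariance matrix, up to a small relative error in the Loewner order. The weights solve an explicit M-estimating equation. Its limiting forms define the Student $t$ estimator with $n/m-p$ degrees of freedom and, for singular blocks, the regularized Tyler estimator.

The result concerns a fixed data set in any dimension $p$. It requires that the M-estimator be stable, that strongly down-weighted observations be nearly orthogonal, and that neither the blocks nor the ridge be too small. We verify these conditions for well-conditioned Gaussian scale mixtures with $p\asymp n$ in two regimes: blocks clearly smaller than $p$, and blocks with clearly more than $p$ clean observations and clearly fewer than $p$ outliers. On clean data in these regimes, averaged HM-PCA estimates a supercritical spike as accurately as standard PCA.

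**Key words:** aggregation; determinantal measure; harmonic mean; M-estimator; PCA; random partition.

## 1 Introduction

Principal component analysis (PCA) inherits the sensitivity of the sample covariance matrix to outliers. The classical remedy gives each observation a weight that decreases with its Mahalanobis distance. This leads to the M-estimators of scatter (Maronna, 1976), which include Tyler's estimator (Tyler, 1987), the Student $t$ likelihood estimator (Kent and Tyler, 1991), and their regularized versions (Ollila and Tyler, 2014; Pascal et al., 2014).

Hung et al. (2025) proposed another route, called $\phi$-PCA. The sample is divided at random into $m$ blocks, and the block covariance matrices are combined by a generalized mean. Their preferred method, HM-PCA, uses the harmonic mean. Its definition contains no weights, and they present it as lying outside the down-weighting tradition. Their theory keeps $p$ fixed and perturbs a single block. In their simulations, however, every block is singular and most blocks are contaminated.

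This paper asks which function of the data HM-PCA approximates through its random partition. Under the conditions of Theorem 1, it is an M-estimator of scatter with weight function
$$u_m(t)=\frac{2}{1+t+\sqrt{(1+t)^2-4t/m}},\tag{1}$$
where $t$ is the squared Mahalanobis distance divided by the block size. Partitioning followed by harmonic aggregation therefore solves a robust estimating equation approximately, without any iteration.

The closest earlier work concerns the bias of the inverse of a subsampled matrix. For sampling with replacement, Niu et al. (2025) derived the $m=\infty$ form of our weight equation. Their theorem needs the subsample size to exceed the largest squared Mahalanobis distance by a logarithmic factor. Their bound can be smaller than ours in that range, but all weights are then close to one. Our result allows weights close to zero, which is what gross outliers and singular blocks produce.

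Other equivalents involve one common weight. They are known for sub-Gaussian sketches (Dereziński et al., 2020) and for subsamples of random designs with independent coordinates (Patil and Du, 2023). Kunisky (2023) obtained limiting eigenvalue distributions for random subsets of deterministic tight frames. Lodhia et al. (2022) studied harmonic means of Wishart matrices. For two blocks, they showed that the Gaussian conditional expectation given the pooled covariance is a multiple of that covariance. We average only over partitions of the observed sample, which retains the down-weighting.

Our contributions are as follows.

(i) We prove that averaged HM-PCA is close to the M-estimator (1) for every fixed data set that satisfies the stability and incoherence conditions of Theorem 1, provided the blocks and the ridge are not too small.

(ii) We verify these conditions in a contaminated Gaussian model with $p\asymp n$, in two regimes of block size. There, averaged HM-PCA has no efficiency loss for a bounded supercritical spike on clean data.

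(iii) We show that incoherence cannot be dropped. We also show that, among smooth generalized means, only the arithmetic and ridge-harmonic means act on an outlier through a scalar weight.

Section 2 defines the two estimators and Section 3 states their equivalence. Section 4 interprets the weights, and Section 5 concludes. The proofs are in the Appendix.

## 2 Averaged HM-PCA and Its Weights

Let $X_1,\ldots,X_n\in\mathbb R^p$ and $n=mb$ with $m\ge2$. The center is taken to be known and equal to zero, so all covariance matrices are uncentered. For a block $J$ of $b$ indices, put
$$\widehat S_J=\frac1b\sum_{i\in J}X_iX_i^\top,\qquad \widehat S=\frac1n\sum_{i=1}^nX_iX_i^\top .$$
Given a ridge $\epsilon>0$ and a uniformly random partition $J_1,\ldots,J_m$, HM-PCA uses the eigenvectors of
$$\widehat\Sigma_{\rm HM}=\Big\{\frac1m\sum_{k=1}^m(\widehat S_{J_k}+\epsilon I)^{-1}\Big\}^{-1}.$$
If the blocks of more and more independent partitions are included in this harmonic mean, it converges to
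$$\overline\Sigma_{\rm HM}=\big\{\mathbb E_J(\widehat S_J+\epsilon I)^{-1}\big\}^{-1},$$
where $J$ is uniform among the subsets of size $b$. We call PCA based on $\overline\Sigma_{\rm HM}$ *averaged HM-PCA*. Given the data, $\widehat\Sigma_{\rm HM}^{-1}$ is unbiased for $\overline\Sigma_{\rm HM}^{-1}$.

We compare this matrix with the regularized M-estimator $V=\widehat W+\epsilon I$ defined by
$$\widehat W=\frac1n\sum_{i=1}^nw_iX_iX_i^\top,\qquad w_i=u_m\!\left(\frac{X_i^\top V^{-1}X_i}{b}\right).\tag{2}$$
The value $w=u_m(t)$ is the root in $(0,1]$ of
$$w+w(1-w/m)\,t=1.\tag{3}$$
Hence $u_m$ decreases, $tu_m(t)$ increases to one, and
$$\frac1{1+t}\le u_m(t)\le\frac1{1+(1-1/m)t}.$$

**Proposition 1 (Existence of the weights).** *For every data set and every $\epsilon>0$, equation (2) has exactly one solution. The iteration below decreases to it.*

---

**Algorithm for the Implicit Weights**

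1. Start from $w_1=\cdots=w_n=1$.
2. Compute $V=\epsilon I+n^{-1}\sum_iw_iX_iX_i^\top$.
3. Replace each $w_i$ by $u_m(X_i^\top V^{-1}X_i/b)$ and return to Step 2.

---

**Remark 1 (Student and Tyler forms).** Suppose that $b>p$. Setting $\epsilon=0$ and $m=\infty$ in the weights, and writing $\nu=b-p$ and $\Psi=(b/\nu)V$, turns (2) into
$$\Psi=\frac1n\sum_i\frac{\nu+p}{\nu+X_i^\top\Psi^{-1}X_i}X_iX_i^\top .$$
This is the likelihood equation of the Student $t_\nu$ distribution. Suppose instead that $b<p$ and that no $X_i$ is zero. Writing $V=\epsilon\Psi$ and letting $\epsilon\to0$ in the equation gives, for every $m$,
$$\Psi=I+\frac bn\sum_i\frac{X_iX_i^\top}{X_i^\top\Psi^{-1}X_i}.$$
Up to scale, this is the regularized Tyler equation with shrinkage parameter $1-b/p$.

## 3 The Equivalence with Down-Weighting

We write $A=e^{\pm\eta}B$ when $e^{-\eta}B\preceq A\preceq e^{\eta}B$. The notation $A=(1+o(1))B$ means that this holds with $\eta\to0$.

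### 3.1 A fixed data set

Two quantities computed from (2) control the approximation. The *stability margin* $\gamma\in(0,1]$ is the largest number such that
$$\epsilon I+\frac1n\sum_iw_i^2X_iX_i^\top\succeq\gamma V .$$
It is small only if some direction of $V$ is supplied almost entirely by strongly down-weighted observations. The *weighted coherence* is
$$\mu=\max_{i\ne j}\sqrt{(1-w_i)(1-w_j)}\;\frac{|X_i^\top V^{-1}X_j|}{(X_i^\top V^{-1}X_i)^{1/2}(X_j^\top V^{-1}X_j)^{1/2}},$$
where pairs containing a zero observation contribute zero. A pair contributes little if it is nearly orthogonal in the metric of $V$, or if one of its weights is close to one.

**Theorem 1 (Averaged HM-PCA is a weighted PCA).** *For all $\gamma_0\in(0,1]$ and $D\ge1$ there is a constant $C_0=C_0(\gamma_0,D)$ with the following property. If*
$$\gamma\ge\gamma_0,\qquad \|\widehat S\|\le n^D\epsilon,\qquad \eta:=(\mu+b^{-1/2})\,e^{C_0\sqrt{\log n}}\le1,$$
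*then*
$$\overline\Sigma_{\rm HM}-\epsilon I=e^{\pm\eta}\;\frac1n\sum_{i=1}^nw_iX_iX_i^\top .\tag{4}$$

The theorem assumes no sampling model, and $C_0$ depends on neither $p$ nor $m$. The error tends to zero whenever $\mu$ and $1/b$ are polynomially small in $n$.

The ridge is subtracted in (4) before the comparison is made. This matters when $b\ll p$, because the ridge can then dominate $V$ although it carries no information about eigenvectors. By (4), the eigenvalues of $\overline\Sigma_{\rm HM}-\epsilon I$ and $\widehat W$ agree up to the factor $e^{\pm\eta}$. Their eigenspaces are close whenever the relevant gap is large compared with $\eta\|\widehat W\|$.

**Remark 2.** The ridge in Theorem 1 may depend on the data. The choice $\epsilon=10^{-8}{\rm tr}(\widehat S)/p$ of Hung et al. (2025) gives $\|\widehat S\|\le10^8p\,\epsilon$. If $p$ is polynomial in $n$, the ridge condition therefore holds however large the outliers are.

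### 3.2 Robustness and efficiency in high dimensions

Fix $K>1$ and consider the model
$$X_i=R_i\Sigma_i^{1/2}z_i,\qquad z_1,\ldots,z_n\ \text{independent }N(0,I_p).\tag{5}$$
The radii $R_i\in(0,n^K]$ and the matrices $\Sigma_i$ are nonrandom, and the eigenvalues of each $\Sigma_i$ lie in $[1/K,K]$. For a given $\Sigma$, call observation $i$ *clean* if $R_i=1$ and $\Sigma_i=\Sigma$. Let $\pi$ be the fraction of the other observations. Conditioning on labels and radii covers, for example, Gaussian data with isotropic Cauchy contamination.

Assume that $\epsilon$ is nonrandom and that
$$n/K\le p\le Kn,\qquad b\ge n^{1/K},\qquad n^{-K}\le\epsilon\le1.\tag{6}$$
We consider two regimes.

- **(A) Singular blocks:** $b\le(1-1/K)p$, with no restriction on $\pi$.
- **(B) Nonsingular blocks:** $(1-\pi)b\ge(1+1/K)p$ and $\pi b\le(1-1/K)p$.

**Theorem 2 (Equivalence under contamination).** *Assume (5), (6), and either (A) or (B). There are constants $c,C>0$, depending only on $K$, such that the following hold with probability tending to one.*

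1. *$\gamma\ge c$ and $\mu\le Cn^{-2/5}$. Hence $\overline\Sigma_{\rm HM}-\epsilon I=(1+o(1))\widehat W$.*
2. *Uniformly in $i$, $w_i=(1+o(1))\bar w_i$. The $\bar w_i$ are nonrandom and take one common value on the clean observations.*
3. *$w_iR_i^2\le Cw_j$ for every $i$ and every clean $j$.*
4. *If $b/p\to0$, a single partition suffices: $\widehat\Sigma_{\rm HM}-\epsilon I=(1+o(1))\widehat W$.*

Part 3 says that each outlier is shrunk to at most a constant multiple of the size of a clean observation. Part 4 includes the choice $m\approx\sqrt n$ recommended by Hung et al. (2025). Deterministic approximations of the weights, as in part 2, are familiar for other M-estimators (Couillet et al., 2015).

**Corollary 3 (No efficiency loss).** *Assume the conditions of Theorem 2, with $\Sigma_i=\Sigma$ for all $i$. Suppose either that $\pi=0$, or that (A) holds and $\epsilon b/(p\min_iR_i^2)\to0$. Then there are nonrandom $c_n>0$ such that, with probability tending to one,*
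$$\overline\Sigma_{\rm HM}-\epsilon I=(1+o(1))\,\frac{c_n}{n}\sum_i\Sigma^{1/2}z_iz_i^\top\Sigma^{1/2}.$$
*In particular, let $\Sigma=I+\vartheta\xi\xi^\top$ with $\|\xi\|=1$, $p/n\to c_*$ and fixed $\vartheta>\sqrt{c_*}$. The leading unit eigenvector $\widehat\xi$ of $\overline\Sigma_{\rm HM}$ satisfies*
$$(\widehat\xi^\top\xi)^2\to\frac{1-c_*/\vartheta^2}{1+c_*/\vartheta}\quad\text{in probability}.$$

This is the limit for standard PCA on clean Gaussian data (Paul, 2007; Benaych-Georges and Nadakuditi, 2011). Hung et al. (2025) left efficiency open for bounded spikes in high dimensions. The corollary settles the supercritical case for averaged HM-PCA in regimes (A) and (B), including fixed $m$. Under (A), with a small enough ridge, the same accuracy holds for heavy-tailed radii.

## 4 Insights into the Implicit Weights

### 4.1 The role of the partition size

Since $tu_m(t)<1$, every observation satisfies
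$$\frac{w_i}{n}X_iX_i^\top\preceq\frac1mV .$$
Thus $1/m$ caps the share of any direction that one observation can supply.

For moderate observations, (3) gives
$$w_i=1-\frac{m-1}{n}X_i^\top V^{-1}X_i+O\big\{(X_i^\top V^{-1}X_i/b)^2\big\}.$$
The same product of $m-1$ and the squared distance is the leading factor in the ordering-robustness gain computed by Hung et al. (2025). Here it appears as the initial slope of the weight function.

### 4.2 Where partitioning differs from down-weighting

The coherence condition cannot be removed. Take $p=1$ and fix $2\le k<m$. Let $X_i^2=nb\epsilon$ for $i\le k$, and let the other observations be zero.

A block avoids all $k$ outliers with probability tending to $(1-1/m)^k$. In (2), the cap of Section 4.1 keeps $V/\epsilon$ bounded. The outlier weights therefore tend to zero, and each outlier's share of $V$ tends to $1/m$. Hence
$$\overline\Sigma_{\rm HM}/\epsilon\to(1-1/m)^{-k},\qquad V/\epsilon\to(1-k/m)^{-1}.$$
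Here $\gamma\ge1-k/m$, while $\mu\to1$. The harmonic mean is the less affected of the two, because aligned outliers in one block do no more harm than one of them alone.

### 4.3 Comparison with other aggregation functions

The property of acting through a scalar weight singles out the harmonic mean among nonlinear aggregations.

**Proposition 2 (Aggregations that act by weighting).** *Let $p,m\ge2$, and let $\phi$ be infinitely differentiable on $(0,\infty)$ with nowhere vanishing derivative. The following are equivalent.*

1. *For every $\Sigma\succ0$ and $x\in\mathbb R^p$ there is a scalar $c$ with*
$$\phi^{-1}\Big\{\tfrac1m\phi(\Sigma+xx^\top)+\tfrac{m-1}m\phi(\Sigma)\Big\}=\Sigma+c\,xx^\top .$$
2. *$\phi(u)$ is an affine function of $u$, or of $(u+\epsilon)^{-1}$ for some $\epsilon\ge0$.*

In particular, the geometric mean does not act by weighting.

## 5 Conclusions

On stable and incoherent data, with blocks and ridge that are not too small, HM-PCA averaged over its partitions is close to a down-weighted PCA. The block size determines the degrees of freedom, or the shrinkage parameter when the blocks are singular. This describes the method when most blocks are contaminated and shows that it can preserve efficiency in high dimensions.

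Several limitations remain. We treat a known center, and we treat a single partition only when $b=o(p)$. Theorem 2 excludes $b\approx p$. We do not claim that the error rate in Theorem 1 is optimal. For clustered outliers, Section 4.2 shows that a different description is needed.

## Appendix

### A.1 Preliminaries and proof of Proposition 1

Put
$$q=1/m\le\tfrac12,\qquad v=q(1-q),\qquad x_i=X_i/\sqrt{b\epsilon},\qquad G_J=\Big(I+\sum_{i\in J}x_ix_i^\top\Big)^{-1}.$$
Then $\overline\Sigma_{\rm HM}=\epsilon(\mathbb E_JG_J)^{-1}$. For $d\in(0,1)^n$, define
$$\Omega=\Big(I+\sum_id_ix_ix_i^\top\Big)^{-1},\qquad a_i=\sqrt{d_i}\,\Omega^{1/2}x_i,\qquad h_i=\|a_i\|^2,\qquad c_i=\sqrt{1-d_i}\,a_i,$$
$$L_{ij}=d_i1_{\{i=j\}}+c_i^\top c_j,\qquad \ell_i=L_{ii}=d_i+(1-d_i)h_i .$$
Since $\sum_ia_ia_i^\top=I-\Omega\prec I$, we have $0\prec L\prec I$. Let $L^\circ$ be $L$ with its diagonal set to zero. It is a difference of two matrices between $0$ and $I$, so $\|L^\circ\|\le1$.

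With $d_i=qw_i$, equation (3) shows that (2) is equivalent to
$$\ell_i(d)=q\quad\text{for all }i.\tag{7}$$
At the solution,
$$\widehat W=\epsilon\sum_id_ix_ix_i^\top,\qquad \mu=\max_{i\ne j}|L_{ij}|/q,\qquad \gamma=\lambda_{\min}\Big(\Omega+\sum_jw_ja_ja_j^\top\Big).$$
We use the last formula to define $\gamma$ for any $d$ with $w_i=d_i/q\le1$.

**Lemma 4.**

*(a) If $\ell_i(d)\ge\ell_i(d')$ for all $i$, then $d_i\ge d_i'$ for all $i$.*

*(b) Suppose that $w_i=d_i/q\le1$ for all $i$. Put*
$$f_i=\frac{2-w_i}{1-d_i}\in[1,2],\qquad y_i=\frac1{vf_i}\sum_{j\ne i}f_jL_{ij}^2 .$$
*If $|\ell_i/q-1|\le1$, then $y_i\le1-3\gamma/8+C|\ell_i/q-1|$ for an absolute constant $C$.*

*Proof.* (a) Let $\theta_i=\log\{d_i/(1-d_i)\}$. Differentiation gives
$$\frac{\partial\ell_i}{\partial\theta_i}=\ell_i(1-\ell_i),\qquad \frac{\partial\ell_i}{\partial\theta_j}=-L_{ij}^2\quad(j\ne i).\tag{8}$$
This Jacobian has nonpositive off-diagonal entries and positive row sums $(L-L^2)_{ii}$. Its average along a segment has the same two properties, so that average has an entrywise nonnegative inverse. This proves (a).

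(b) We have
$$\sum_{j\ne i}(a_i^\top a_j)^2=h_i(1-h_i)-a_i^\top\Omega a_i,\qquad a_i^\top\Omega a_i+\sum_{j\ne i}w_j(a_i^\top a_j)^2\ge h_i(\gamma-w_ih_i)_+ .$$
It follows that
$$\sum_{j\ne i}(2-w_j)(a_i^\top a_j)^2\le h_i(1-h_i)\{2-(\gamma-w_i)_+\}.$$
Using $(1-d_i)(1-h_i)=1-\ell_i$ and $(1-d_i)h_i=\ell_i-d_i$, we obtain
$$y_i\le\frac{1-\ell_i}{1-q}\Big(\frac{\ell_i}q-w_i\Big)\frac{2-(\gamma-w_i)_+}{2-w_i}.$$
At $\ell_i=q$, the right side equals
$$1-\frac{w_i+(1-w_i)(\gamma-w_i)_+}{2-w_i}\le1-\frac{3\gamma}8 .$$
For other values of $\ell_i$ it changes by $O(|\ell_i/q-1|)$. ∎

*Proof of Proposition 1.* The update is continuous and increasing in the weights, and it takes values at most one. Starting from one, the iterates therefore decrease. They stay above $u_m(\|x_i\|^2)>0$, so they converge to a solution. Uniqueness follows from (7) and Lemma 4(a). ∎

### A.2 Proof of Theorem 1

We replace the weights $d_i$ by Bernoulli variables, one at a time and in random order. Equation (7) makes the first replacement unbiased for $\Omega$. This is the coherent-potential condition of Soven (1967).

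All replacements would be unbiased under determinant-weighted sampling (Dereziński and Mahoney, 2019), and (9) below is the usual conditioning formula for a determinantal kernel (see Lyons, 2003). We show that (7) remains approximately true under independent sampling. The argument does not use these cited results.

Let $d$ solve (7), and put
$$A=3D+8,\qquad T=A\log n,\qquad r=\lceil\sqrt{\log n}\rceil,\qquad\kappa=\gamma_0/8,$$
$$\rho=\mu+2\sqrt{T/b},\qquad \delta=\rho e^{C_1r},\qquad g(t)=(1-2\kappa)e^{-\kappa t}+T^{-2}.$$
Constants $c,C$ depend only on $\gamma_0$ and $D$. We choose $C_1$ in Step 3, and then $C_0$. For large $C_0$, the assumption $\eta\le1$ forces $n$ to be as large as needed, because $b\le n$. It also gives
$$\delta T^8\le\eta\le1,\qquad g\le1-\kappa .$$

**Step 1: the replacement process.** Let $q'$ be either of $q_\pm=q(1\pm2\sqrt{T/b})$. Give each index $k$ a rate-one exponential clock and a Bernoulli$(q')$ variable $\xi_k$, all independent. When clock $k$ rings, replace $d_k$ by $\xi_k$ in $\Omega$.

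Let $\Omega_t$ be the resulting matrix at time $t$, and let $U_t$ be the set of indices that have not rung. Define $c_i,L,L^\circ,\ell_i,y_i$ on $U_t$ using $\Omega_t$, with $d_i$ and $f_i$ unchanged. Sums in Steps 1–4 run over $U_t$ unless stated otherwise. We still have $\sum_ic_ic_i^\top\preceq I$ and $\|L^\circ\|\le1$.

By the Sherman–Morrison formula, a ring at $k$ produces the updates
$$\Omega\mapsto\Omega-\zeta_kd_k(1-d_k)\Omega x_kx_k^\top\Omega,\qquad L_{ij}\mapsto L_{ij}-\zeta_kL_{ik}L_{kj}\quad(i,j\ne k).\tag{9}$$
Here $\zeta_k=1/\ell_k$ if $\xi_k=1$, and $\zeta_k=-1/(1-\ell_k)$ otherwise. Its conditional mean is
$$e_k=\frac{q'-\ell_k}{\ell_k(1-\ell_k)} .$$

Put $Z_{ij}=L_{ij}/q-1_{\{i=j\}}$ and $P_{ik}=(L^\circ_{ik})^2/q$. Let $\tau$ be the first time at which
$$\max_{i,j\in U_t}|Z_{ij}|\ge\delta\qquad\text{or}\qquad\max_{i\in U_t}y_i\ge g(t).$$
Initially $|Z_{ij}|\le\mu$, and $y_i\le1-3\kappa$ by Lemma 4(b).

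Before $\tau$, the symmetric matrix $P$ has row sums at most $2g$ and entries at most $q\delta^2$. Moreover, for $i\ne k$, with expectations over $\xi_k$,
$$|e_k|\le C(|Z_{kk}|+\rho)\le C\delta,\qquad \mathbb E|\zeta_k|\le C,\qquad \mathbb E\zeta_k^2\le\frac{1+C\delta}{v},\qquad |\zeta_kL_{ik}|\le C\delta.\tag{10}$$

**Step 2: the row sums decay.** Fix $i$, and freeze $y_i$ when clock $i$ rings. A ring at $k\ne i$ changes $vf_iy_i$ by
$$-f_kL_{ik}^2-2\zeta_kL_{ik}\psi_k+\zeta_k^2L_{ik}^2\sum_{j\ne i,k}f_jL_{kj}^2,\qquad \psi_k=\sum_jL^\circ_{kj}f_jL^\circ_{ji}.\tag{11}$$
Before $\tau$, each row of $L^\circ$ has squared norm at most $2q$. Together with $\|L^\circ\|\le1$, this gives
$$|\psi_k|\le Cq,\qquad \sum_k\psi_k^2\le Cq,\qquad \sum_{k\ne i}|L_{ik}\psi_k|\le Cq.$$
The sum over $j\ne i,k$ in (11) is at most $vf_kg$. By (10), the drift of $y_i$ is therefore at most
$$-y_i+(1+C\delta)gy_i+C\delta\le-\kappa y_i+C\delta .$$

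The same bounds show that the jumps of $y_i$ have size at most $C\delta$, and that their expected absolute sizes sum over $k$ to at most $C$. So the martingale part $\mathcal M_i$ of $y_i$, stopped at $\tau\wedge T$, has predictable quadratic variation at most $C\delta T$.

We use the martingale Bernstein inequality (van de Geer, 1995). If a martingale starts at zero, has jumps bounded by $a$, and has predictable quadratic variation at most $s^2$, then its absolute value ever reaches $u$ with probability at most $2\exp\{-u^2/(2s^2+2au)\}$. Since $\delta\le T^{-8}$, a union bound gives
$$\max_i\sup_t|\mathcal M_i(t)|\le T^{-2}/4$$
outside an event of probability $n^{-A}$. When this bound holds, Grönwall's inequality for $y_i-\mathcal M_i$ yields
$$y_i(t)\le y_i(0)e^{-\kappa t}+2\sup|\mathcal M_i|+C\delta<g(t)$$
for all $t\le\tau\wedge T$ and $i\in U_t$. The second stopping condition therefore causes $\tau\le T$ with probability at most $n^{-A}$.

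**Step 3: the entries remain small.** Let $\varpi_{ii}=1$ and $\varpi_{ij}=q$ for $i\ne j$, and define
$$\Phi=n\rho^{2r}+\sum_{i,j}\varpi_{ij}Z_{ij}^{2r}.$$
Deleting a row and a column decreases $\Phi$. We bound the remaining drift of $\Phi$ before $\tau$ by Taylor expansion.

The drift of $Z_{ij}$ is $\beta_{ij}=-q^{-1}\sum_kL^\circ_{ik}e_kL^\circ_{kj}$. Put $B_i^2=\sum_kP_{ik}e_k^2$. The Cauchy–Schwarz inequality and $\|L^\circ\|\le1$ give
$$|\beta_{ij}|\le2B_i,\qquad q\sum_j\beta_{ij}^2\le B_i^2 .$$
Hence $\sum_j\varpi_{ij}\beta_{ij}^{2r}\le2(2B_i)^{2r}$. By Jensen's inequality and (10),
$$\sum_iB_i^{2r}\le(2g)^r\sum_ke_k^{2r}\le(C\sqrt g)^{2r}\Phi .$$
Hölder's inequality now bounds the first-order contribution by
$$2r\sum_{i,j}\varpi_{ij}|Z_{ij}|^{2r-1}|\beta_{ij}|\le Cr\sqrt g\,\Phi .$$

For $k\ne i,j$, the jump of $Z_{ij}$ is $-(\zeta_kL_{ik})Z_{kj}$. Since $|\zeta_kL_{ik}|\le C\delta$ and $r\delta\le1$, its expected Taylor remainder is at most
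$$Cr^2P_{ik}\,(Z_{ij}^{2r}+Z_{kj}^{2r}).$$
Multiply by $\varpi_{ij}$ and sum over $i,j,k$. The terms with $i\ne j$ contribute at most $Cr^2g\Phi$, by the bound on the row and column sums of $P$. The terms with $i=j$ contribute at most $Cr^2(g+\delta^2)\Phi$, where $P_{ik}\le q\delta^2$ handles the part containing $Z_{ki}^{2r}$.

As $\delta^2\le g\le1$, the total drift is at most $Cr^2\sqrt g\,\Phi$. Also $\int_0^T\sqrt g\,dt\le1+2/\kappa$. Therefore
$$\mathbb E\,\Phi_{\tau\wedge T}\le e^{Cr^2}\Phi_0\le2n^2\rho^{2r}e^{Cr^2}.$$
If the first stopping condition holds at $\tau\le T$, then $\Phi_\tau\ge q\delta^{2r}$. This has probability at most $2n^3e^{(C-2C_1)r^2}$, which is below $n^{-A}$ for large $C_1$. Together with Step 2,
$$\mathbb P(\tau\le T)\le2n^{-A}.\tag{12}$$

**Step 4: the mean changes little.** Put $M(t)=\mathbb E\,\Omega_{t\wedge\tau}$. We have $\sum_{k\in U_t}d_kx_kx_k^\top\preceq\Omega_t^{-1}-I$. By (9) and (10), for almost every $t\le T$,
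$$\pm M'(t)\preceq C\delta\,\mathbb E\big(\Omega_{t\wedge\tau}-\Omega_{t\wedge\tau}^2\big)\preceq C\delta\,\{M(t)-M(t)^2\}.$$
Thus $N(t)=M(t)^{-1}-I$ satisfies $\pm N'(t)\preceq C\delta N(t)$. Its initial value is $N_0=\widehat W/\epsilon$. Grönwall's inequality, applied to each quadratic form, gives
$$N(T)=e^{\pm\eta_1}N_0,\qquad \eta_1=C\delta T\in[1/n,\eta/2].\tag{13}$$

**Step 5: blocks of exactly $b$ observations.** Attach independent uniform variables to the $n$ indices. Let $J$ index the $b$ smallest, and let $J_\pm$ index those below $q_\pm$. By Chernoff's bound, each of the inclusions $J_-\subset J$ and $J\subset J_+$ fails with probability at most $n^{-A}$.

Run the replacement process with $\xi_k=1_{\{k\in J_\pm\}}$. All clocks ring before $T$ except with probability $n^{1-A}$. If they do and $\tau>T$, then $\Omega_{T\wedge\tau}=G_{J_\pm}$.

Put $Q=\sum_{i=1}^nx_ix_i^\top$. Both $I-G_J$ and $I-\Omega_t$ always lie between $0$ and $Q$, and $G_J$ decreases as $J$ grows. Hence (12) and (13) give
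$$(I+e^{\eta_1}N_0)^{-1}-4n^{1-A}Q\preceq\mathbb E_JG_J\preceq(I+e^{-\eta_1}N_0)^{-1}+4n^{1-A}Q .\tag{14}$$

Now $\|N_0\|\le\|Q\|\le n^{D+1}$ and $d_i\ge q/(1+\|Q\|)$, so $Q\preceq2n^{D+2}N_0$. Replacing $\eta_1$ by $2\eta_1$ moves each inverse in (14) outward by at least
$$c\,\eta_1(1+\|N_0\|)^{-2}N_0\succeq c\,n^{-2D-3}N_0 .$$
Since $A=3D+8$, this absorbs the terms containing $Q$. Taking inverses gives $(\mathbb E_JG_J)^{-1}-I=e^{\pm2\eta_1}N_0$, which proves (4). ∎

### A.3 Proof of Theorem 2 and Corollary 3

Constants now depend only on $K$. Put $\alpha=p/(b\epsilon)$, which is bounded below and at most polynomial in $n$. Write $x_i=R_i\sqrt\alpha\,\tilde z_i$ with $\tilde z_i=p^{-1/2}\Sigma_i^{1/2}z_i$. Set $\omega=1$ in regime (A) and $\omega=1/\alpha$ in regime (B).

**Step 1: nonrandom weights.** Let $\Omega_{(i)}$ and $\Omega_{(ij)}$ denote $\Omega$ with the indicated observations removed. Put $s_i=x_i^\top\Omega_{(i)}x_i$ and $\bar s_i=\mathbb Es_i$. Monotone iteration from $d_i=q$ gives a positive nonrandom solution of
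$$d_i=\frac q{1+(1-q)\bar s_i(d)} .\tag{15}$$
By symmetry, it has a common value $d_*$ on the clean observations. We use these weights in Steps 1–3 and put $\bar w_i=d_i/q$.

The Sherman–Morrison formula gives
$$h_i=\frac{d_is_i}{1+d_is_i},\qquad \ell_i=\frac{d_i(1+s_i)}{1+d_is_i}.\tag{16}$$
The second expression equals $q$ when $s_i=\bar s_i$. By (15) and Jensen's inequality, $d_i\bar s_i\le2q$ and $\mathbb Eh_i\le q$.

**Step 2: the scale of $\Omega$.** We claim that, for every fixed $k$,
$$\mathbb E\|\Omega_{(ij)}\|^k\le C_k\omega^k,\qquad \mathbb E\,{\rm tr}\,\Omega\ge c\omega p .\tag{17}$$
In regime (A), this follows from $\Omega_{(ij)}\preceq I$ and $\mathbb E\,{\rm tr}\,\Omega=p-\sum_i\mathbb Eh_i\ge p-b$.

In regime (B), there are $n_0=(1-\pi)n\ge2p$ clean observations. Drop the ridge and the outliers and use the mean of an inverse Wishart matrix. This gives $d_*\bar s_i\le p/(n_0-p-2)$ for clean $i$. Equation (15) then yields
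$$d_*\ge\frac{qn_0-p-2q}{n_0-p-2}\ge c .$$
Even with two terms removed, the sum of $\tilde z_l\tilde z_l^\top$ over the clean observations is at least $cI$ with probability $1-e^{-cp}$. This proves the first bound in (17), because $\Omega_{(ij)}\preceq I$ always and $\alpha$ is at most polynomial.

For the second bound, note that ${\rm tr}\,\Omega_{(i)}\le{\rm tr}\,\Omega+\|\Omega_{(i)}\|$. Thus
$$p/K\le p-\pi b\le\mathbb E\,{\rm tr}\,\Omega+\sum_{i\ \rm clean}d_*\bar s_i\le C\alpha\,\mathbb E\,{\rm tr}\,\Omega+C .$$
This proves (17). In both regimes it follows that
$$\bar s_i=R_i^2\alpha\,\mathbb E\,{\rm tr}(\Sigma_i\Omega_{(i)})/p\asymp R_i^2\alpha\omega .\tag{18}$$

**Step 3: concentration.** Removing observation $j$ changes ${\rm tr}(\Sigma_i\Omega_{(i)})$ by at most $K\|\Omega_{(ij)}\|$. By Burkholder's inequality and (17), this trace differs from its mean by $O(\omega\sqrt n)$ in every fixed $L^k$ norm. The moment bounds for Gaussian quadratic and bilinear forms then show that
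$$\frac{s_i}{\bar s_i}-1\qquad\text{and}\qquad\frac{x_i^\top\Omega_{(ij)}x_j}{\sqrt{\bar s_i\bar s_j}}\quad(i\ne j)$$
are $O(n^{-1/2})$ in every fixed $L^k$ norm. With probability tending to one, all of them are at most $\rho_n=n^{-2/5}$ in absolute value.

Two applications of the Sherman–Morrison formula give $|x_i^\top\Omega x_j|\le|x_i^\top\Omega_{(ij)}x_j|$. With (16), we conclude that
$$|\ell_i/q-1|\le C\rho_n,\qquad |L_{ij}|\le2q\rho_n\quad(i\ne j).\tag{19}$$

By (15) and (18), $d_iR_i^2\alpha\le Cq/\omega$. Also $\|\sum_i\tilde z_i\tilde z_i^\top\|\le C$ with probability tending to one. Hence
$$\sum_id_ix_ix_i^\top\preceq(Cq/\omega)I.\tag{20}$$
In regime (A), this gives $\gamma\ge c$. In regime (B), the clean observations give $\sum_id_i\bar w_ix_ix_i^\top\succeq c\alpha I$, so again $\gamma\ge c$.

**Step 4: passage to the exact weights.** Suppose that each $\theta_i$ in (8) changes by $O(t)$, with $t$ small. Then $d_i$ and $1-d_i$ change by factors $1+O(t)$, and $\Omega$ becomes $\Omega^{1/2}(I+E)\Omega^{1/2}$ with $\|E\|=O(t)$.

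Recall that $\|c_i\|^2\le2q$ and $\sum_jc_jc_j^\top\preceq I$. So each entry of $L$ changes by $O(tq)$, and each row of $L^\circ$ changes by $O(t\sqrt q)$ in Euclidean norm.

By (8), (19) and Lemma 4(b), the derivative of $\ell_i$ in the direction $f=(f_1,\ldots,f_n)$ is
$$f_i\{\ell_i(1-\ell_i)-vy_i\}\ge cq .$$
By the perturbation bounds just given, it stays above $cq/2$ along $\theta+tf$ for small $|t|$. For $t=C\rho_n$ with $C$ large enough, we therefore have
$$\ell_i(\theta-tf)\le q\le\ell_i(\theta+tf)\quad\text{for all }i.$$
Lemma 4(a) shows that the exact weights are $w_i=(1+O(\rho_n))\bar w_i$. This is part 2.

For the exact weights, the same perturbation bounds give $\mu=O(\rho_n)$, and $\gamma$ changes only by a factor $1+O(\rho_n)$. Since $\|\widehat S\|/\epsilon\le Cn^{3K}$, Theorem 1 gives part 1.

By (15) and (18), $\bar w_iR_i^2\le C/(\alpha\omega)$. For clean $j$ we have $\bar w_j\ge c/(\alpha\omega)$, because $\alpha\omega\ge c$. This gives part 3.

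**Step 5: a single partition.** Suppose that $b/p\to0$, so that (A) holds and $q\to0$. Gaussian concentration on a net of the unit sphere of $\mathbb R^b$, with a union bound over the blocks, gives the following with probability tending to one. In every block, the Gram matrix of the $\tilde z_i$ is within $C\sqrt{(b+\log n)/p}=o(1)$ of ${\rm diag}({\rm tr}\,\Sigma_i/p)$ in norm.

Let $Y_k$ have rows $x_i^\top$, $i\in J_k$. Then $I+Y_kY_k^\top=(1+o(1))\,{\rm diag}(1+\|x_i\|^2)$, uniformly in $k$. Hence
$$I-\epsilon\widehat\Sigma_{\rm HM}^{-1}=q\sum_kY_k^\top(I+Y_kY_k^\top)^{-1}Y_k=(1+o(1))\,q\sum_i\frac{x_ix_i^\top}{1+\|x_i\|^2}.$$
By (20), $\|\widehat W\|/\epsilon\to0$. Thus $w_i=(1+o(1))/(1+\|x_i\|^2)$, and the right side is $(1+o(1))\widehat W/\epsilon$. Its norm tends to zero, so inversion gives part 4. ∎

*Proof of Corollary 3.* If $\pi=0$, all the $\bar w_i$ are equal.

In the other case, $0\le{\rm tr}\{\Sigma(\Omega_{(i)}-\Omega)\}\le K$ and $\mathbb E\,{\rm tr}(\Sigma\Omega)\asymp p$. So (18) shows that $\bar s_i/R_i^2$ is independent of $i$ up to a factor $1+O(1/p)$. Also $\min_i\bar s_i\to\infty$. By (15), $\bar w_iR_i^2=(1+o(1))c_n$ uniformly in $i$.

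Theorem 2 now gives the matrix approximation in both cases. For $\vartheta>\sqrt{c_*}$, the largest eigenvalue of the Gaussian sample covariance matrix has a finite limit separated from the rest of the spectrum, and its eigenvector has the stated overlap (Paul, 2007; Benaych-Georges and Nadakuditi, 2011). The Davis–Kahan inequality transfers this limit to $\overline\Sigma_{\rm HM}$. ∎

### A.4 Proof of Proposition 2

Statement 2 implies statement 1, directly for the arithmetic mean and by the Sherman–Morrison formula for the harmonic mean.

Conversely, let $\Sigma={\rm diag}(\lambda_1,\ldots,\lambda_p)$ with $\lambda_1=1$ and $\lambda_2=u$. Take a vector $x$ whose first two coordinates are nonzero. Applying statement 1 to $\sqrt t\,x$ gives
$$q\,\phi(\Sigma+txx^\top)+(1-q)\phi(\Sigma)=\phi\big(\Sigma+c(t)xx^\top\big),\qquad t\ge0,$$
where $c$ is smooth and $c(0)=0$.

We have $\phi(\Sigma+txx^\top)=\phi(\Sigma)+tD_1+t^2D_2+O(t^3)$. In terms of divided differences and the coordinates $x_i$ of $x$,
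$$(D_1)_{ij}=x_ix_j\,\phi[\lambda_i,\lambda_j],\qquad (D_2)_{ij}=x_ix_j\sum_kx_k^2\,\phi[\lambda_i,\lambda_k,\lambda_j].$$
Comparing coefficients gives $c'(0)=q$ and $q(1-q)D_2=\tfrac12c''(0)D_1$.

Equate the ratios $(D_2)_{ij}/(D_1)_{ij}$ at $(1,1)$ and $(1,2)$, and let $x$ tend to the first coordinate vector. This yields
$$\frac{\phi[1,1,u]}{\phi[1,u]}=\frac{\phi''(1)}{2\phi'(1)}=:a .$$
Since $(u-1)\phi[1,1,u]=\phi[1,u]-\phi'(1)$, we obtain $\{1-a(u-1)\}\phi[1,u]=\phi'(1)\ne0$ for all $u>0$. Therefore
$$\phi(u)=\phi(1)+\frac{\phi'(1)(u-1)}{1-a(u-1)},$$
with no pole in $(0,\infty)$. This is statement 2. ∎
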